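# Sharp Convergence of Local Stochastic Factored Gradient Descent for Distributed Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Stochastic Factored Gradient Descent (Local SFGD) estimates a low-rank density matrix on $M$ machines that average their factors every $h$ steps. For step size $\eta$, the known guarantee is local linear convergence to a mean squared error of order $\eta/M+\eta h^2$. For a class of smooth losses that includes quantum state tomography (QST), we improve this to

$$\eta/M+\eta^2\min\{1,\eta h\}^2+\eta^6h^2,$$

and we prove a matching lower bound for the tomography of a single qubit. The last term is caused by a slow random rotation of the local factors, and it disappears if the factors are aligned before averaging. We do not assume bounded gradients, and we prove that the iterates stay near the optimum with high probability. As a consequence, one communication round gives the rate $\tilde O(1/(MT)+1/T^2)$ after $T$ steps, and $\log^*T$ rounds remove the logarithmic factors.

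## I. Introduction

Before a quantum processor can be trusted, one has to check that it prepares the intended states. QST does so by fitting a positive semi-definite (PSD) matrix to measurement data. The dimension $d$ of this matrix is exponential in the number of qubits, so it is natural to exploit low rank and to share the work among $M$ classical machines. The problem to be solved is

$$\min_X\ f(X)=\mathbb E_j\big[f^j(X)\big]\quad\text{subject to}\quad X\succeq0,\ \ \operatorname{rank}(X)\le r. \tag{1}$$

In QST, $f^j$ is the squared residual of the $j$-th batch of Pauli measurements.

Kim, Toghani, Uribe and Kyrillidis [1] proposed Local SFGD for (1). Each machine runs stochastic gradient descent on a factor $U$ of $X=UU^\dagger$, and the factors are averaged at least once every $h$ steps. Their main theorem states that, from a good initial point,

$$\mathbb E\,D^2(\hat U_T,U^\star)\le(1-0.3\eta\alpha)^TD^2(U_0,U^\star)+O\Big(\frac{\eta\sigma^2}{\alpha M}+\frac{\eta(h-1)^2G^2}{\alpha}\Big). \tag{2}$$

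Here $D$ is the distance up to rotation, $\alpha$ is a curvature constant, and $\sigma^2$ and $G^2$ bound the variance and the second moment of the stochastic gradients.

The last term in (2) has the same order in $\eta$ as the variance term, and it does not decrease with $M$. Thus (2) gives a *linear speedup*, meaning an error $O(\eta/M)$, only when $h-1=O(M^{-1/2})$. This amounts to communicating at every step. We know of no later improvement for this problem. The sharper theory of Local SGD, reviewed in Section III, does not apply, because the optimal factors form a non-convex set.

We determine how the error depends on $\eta$, $h$ and $M$. With the other problem constants suppressed, our contributions are:

- Under restricted strong convexity, smoothness and bounded noise, we replace $\eta h^2$ by $\eta\min\{1,\eta h\}+\eta^8h^4$.
- With one more order of smoothness, which QST always has, we replace it by $\eta^2\min\{1,\eta h\}^2+\eta^6h^2$. Aligning the factors removes the term $\eta^6h^2$.
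- We obtain a linear speedup with $\log^*T$ communication rounds, or with one round up to a logarithm. The analysis in [1] needs $\Omega(T)$ rounds.
- We prove that all three terms in the abstract are necessary. For $M\le1/\eta$, the longest interval that guarantees a linear speedup has order $\eta^{-5/2}M^{-1/2}$.

Section II fixes notation, and Section III describes the algorithms and earlier work. Section IV contains the upper bounds and their proofs. Section V proves the lower bound.

## II. Preliminaries

Matrices are real or complex. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^\dagger B)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a random matrix, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

As in [1], the data are homogeneous: every machine independently draws $j$ uniformly from $\{1,\dots,m\}$. Each $f^j$ is a $C^1$ function of a Hermitian matrix. For a $d\times r$ matrix $U$, put

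$$g^j(U)=\tfrac12f^j(UU^\dagger),\qquad \nabla g^j(U)=\nabla f^j(UU^\dagger)U,\qquad g=\mathbb E_j\,g^j .$$

The target $X^\star=U^\star U^{\star\dagger}$ has rank $r$, and $\lambda=\sigma_r(X^\star)$ is its smallest nonzero eigenvalue.

**Definition 1** ([3]). Let $\mathcal O$ be the group of $r\times r$ unitary matrices (orthogonal matrices in the real case). Set $D(U,V)=\min_{R\in\mathcal O}\|U-VR\|$.

Let $\mathcal H=\{\Delta:U^{\star\dagger}\Delta\text{ is Hermitian}\}$, the horizontal space of the usual quotient geometry [17]. If $D(U,U^\star)<\sqrt\lambda$, an optimal rotation gives

$$U=(U^\star+\Delta)R,\qquad \Delta\in\mathcal H,\quad\|\Delta\|<\sqrt\lambda,\quad R\in\mathcal O. \tag{3}$$

Conversely, in any representation (3) the matrix $U^{\star\dagger}(U^\star+\Delta)$ is positive definite, so $R$ is the polar factor of $U^{\star\dagger}U$. Hence (3) is unique and $D(U,U^\star)=\|\Delta\|$. We call $(\Delta,R)$ the *coordinates* of $U$.

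We use the following inequality, which is [19, Prop. 4.3] applied to column vectors. If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{4}$$

## III. Algorithms

**⋄ Factored gradient descent.** Gradient descent on $g$ converges linearly near $U^\star$ [2], [3]. Its stochastic version on one machine is analyzed in [4], and for Pauli measurements in [5].

**⋄ Local SGD.** For strongly convex objectives, local steps add an error $O(\eta^2h)$ [6]. Higher-order smoothness reduces this error [7], and the bias responsible for it is studied in [8], [9]. Recent sharp results for convex objectives appear in [10]. One-shot averaging has an asymptotic linear speedup under the Polyak–Łojasiewicz condition with a unique minimizer [11]. Near a manifold of minimizers, [12] gives a diffusion approximation for $h$ of order $1/\eta$. Our treatment of $\Delta$ follows the idea in [8] of comparing SGD with the noiseless trajectory. The main new work is the control of $R$.

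**⋄ Local SFGD.** We analyze the method of [1], written here in rounds.

> **Algorithm 1.** Choose times $0=t_0<t_1<\dots<t_J=T$, and set $U^i_0=U_0$ for all $i$. For $t=0,\dots,T-1$:
>
> 1. Each machine $i$ draws a fresh index $j$ and sets $U^i_{t+1}=U^i_t-\eta_t\nabla g^j(U^i_t)$.
> 2. If $t+1\in\{t_1,\dots,t_J\}$, every $U^i_{t+1}$ is replaced by $\hat U_{t+1}=\frac1M\sum_iU^i_{t+1}$.
>
> Return $\hat U_T$.

**⋄ Aligned Local SFGD.** In this variant the server replaces $U^i$ by $U^iO_i$ before averaging, where $O_i\in\mathcal O$ minimizes $\|U^iO_i-U^1\|$. Such alignment is known from distributed eigenspace estimation [14], [15] and federated fine-tuning [16].

## IV. The Convergence of Local SFGD

**Assumption 1.** There are $L\ge\mu>0$ such that, for all PSD matrices $X,X'$ of rank at most $r$ and all $d\times r$ matrices $W$,

$$\langle\nabla f(X)-\nabla f(X'),X-X'\rangle\ge\mu\|X-X'\|^2,\qquad \|(\nabla f(X)-\nabla f(X'))W\|\le L\|X-X'\|\,\|W\|_{\rm op}.$$

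Moreover, $\nabla f(X^\star)U^\star=0$ and $\nabla f(X^\star)\succeq-\frac{\mu\lambda}4I$.

Define

$$\alpha=\mu\lambda,\qquad K=\frac{L\sigma_1(X^\star)+\|\nabla f(X^\star)\|_{\rm op}}{\alpha}\ge1,\qquad \xi^j=\nabla g^j-\nabla g .$$

**Assumption 2.** There are $\sigma\le B$ such that $\mathbb E_j\|\xi^j(U)\|^2\le\sigma^2$ and $\|\xi^j(U)\|\le B$ whenever $D(U,U^\star)\le\sqrt\lambda/2$.

Both assumptions follow from those of [1]. There $X^\star$ minimizes $f$ over the PSD cone, so $\nabla f(X^\star)\succeq0$ and $\nabla f(X^\star)U^\star=0$. Since $j$ is uniform, one can always take $B=\sqrt m\,\sigma$. For Pauli measurements, the two inequalities in Assumption 1 follow from the restricted isometry property [20].

The next assumption is optional. It always holds in QST, where each $g^j$ is a polynomial.

**Assumption 3.** On the ball $\|U-U^\star\|\le\sqrt\lambda/2$:

- (a) the Hessian of $g$ is Lipschitz with constant $\beta\alpha/\sqrt\lambda$, where $\beta\ge K$;
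- (b) $\|\xi^j(U)-\xi^j(U')\|_4\le\Lambda\|U-U'\|$.

The analysis rests on the fact that $U^\dagger\nabla g^j(U)$ is Hermitian for every sample. This is Uhlmann's parallel transport condition [18]. By the next lemma, a step with this property changes $R$ only at second order.

**Lemma 1.** *Let $\lambda=1$. There are an absolute constant $c_1>0$ and smooth matrix-valued maps $q(\Delta,Y)$ and $\Gamma(\Delta,Y)$ on $\{\|\Delta\|,\|Y\|\le c_1\}$ with the following properties. Their derivatives of order at most three are bounded by $C$. Both vanish if $\Delta=0$ or $Y=0$, and $I+q\in\mathcal O$. If $\Delta\in\mathcal H$ and $(U^\star+\Delta)^\dagger Y$ is Hermitian, then $U^\star+\Delta-Y$ has coordinates $(\Delta-Y+\Gamma,\ I+q)$.*

*Proof.* Put $W=U^\star+\Delta-Y$ and $\Sigma=U^{\star\dagger}U^\star$. Let $E$ be the Hermitian part of $U^{\star\dagger}(\Delta-Y)$, and let $N$ be the skew-Hermitian part of $\Delta^\dagger Y$. Consider the following equation for a skew-Hermitian $\Omega$:

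$$\Sigma\Omega+\Omega\Sigma=N+\Omega N\Omega-E\Omega-\Omega E. \tag{5}$$

Give the skew-Hermitian matrices the Euclidean norm $|\Omega|=\|U^\star\Omega\|\ge\|\Omega\|$. For skew-Hermitian $\Omega'$,

$$\langle\Omega',\Sigma\Omega+\Omega\Sigma\rangle=2\langle U^\star\Omega',U^\star\Omega\rangle,\qquad |\langle\Omega',E\Omega+\Omega E\rangle|\le2\|\Delta-Y\|\,|\Omega|\,|\Omega'| .$$

So (5) has the form $\Omega=\mathcal P(\Omega,\Delta,Y)$, where $\mathcal P$ is a polynomial of degree at most four without constant or linear terms. Its multilinear coefficients have norm at most $C$. On a ball of absolute radius, $\mathcal P$ is therefore a contraction in $\Omega$. Its fixed point is smooth, and implicit differentiation bounds the first three derivatives by $C$ in the norm $|\cdot|$. If $\Delta=0$ or $Y=0$, then $N=0$ and so $\Omega=0$.

Define

$$Q=(I+\Omega)(I-\Omega)^{-1}\in\mathcal O,\qquad q=Q-I,\qquad \Gamma=W(Q^\dagger-I)=-2W\Omega(I+\Omega)^{-1}.$$

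The derivative bounds carry over, because $U^\star$ enters $\Gamma$ only through $U^\star\Omega$.

Under the last hypothesis of the lemma, $A:=U^{\star\dagger}W=\Sigma+E+N$. Then (5) is equivalent to $(I-\Omega)A(I-\Omega)=(I+\Omega)A^\dagger(I+\Omega)$, which says that $AQ^\dagger$ is Hermitian. Hence $WQ^\dagger-U^\star=\Delta-Y+\Gamma$ lies in $\mathcal H$. ∎

We can now state the main result. Let $\rho=c_0\sqrt\lambda/K$, where $c_0$ is a small absolute constant. Let $\mathcal G_t$ be the event that, up to time $t$, every local iterate satisfies $D(\cdot,U^\star)\le\rho$ and every server average satisfies $D(\cdot,U^\star)\le\rho/2$.

**Theorem 2 (Constant step size).** *There are absolute constants $c_0,c,C>0$ for which the following holds. Let Assumptions 1 and 2 hold, and let $D(U_0,U^\star)\le\rho/8$. Run Algorithm 1 with step size $\eta$ and rounds of at most $h$ steps. Set*

$$\nu=\frac{\eta B^2}{\alpha\lambda},\qquad\theta=\min\{1,\eta\alpha h\},\qquad H=\max\{1,\eta\alpha h\},\qquad \mathcal E=\mathcal B+K^5H^{2k}\nu^4,$$

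*where $\mathcal B=K^2\theta\nu$ and $k=2$. One may instead take*

- *$\mathcal B=\beta^2\theta^2\nu^2$, if Assumption 3(a) holds;*
- *$k=1$, if Assumption 3(b) holds and $\eta\Lambda^2\le c\alpha$;*
- *$k=0$, for the aligned variant.*

*Let $\delta\in(0,1)$ and $\bar p=4+\log(MT/\delta)$, and suppose that*

$$\eta\alpha\le c/K,\qquad \bar p^{\,4}(\nu+\mathcal E)\le c/K^2. \tag{6}$$

*Then $\mathbb P(\mathcal G_T)\ge1-\delta$, and*

$$\mathbb E\big[D^2(\hat U_T,U^\star)\mathbf 1_{\mathcal G_T}\big]\le e^{-\eta\alpha T/2}D^2(U_0,U^\star)+C\Big(\frac{\eta\sigma^2}{\alpha M}+\lambda\mathcal E\Big). \tag{7}$$

**Remark 1.** Under Assumption 3, $\mathcal E$ has order $\eta^2\min\{1,\eta h\}^2+\eta^6h^2$. The intuition for the exponent six is as follows. A local iterate lies at distance about $\eta^{1/2}$ from the optimal set, so one step rotates it by about $\eta^{3/2}$. After $h$ steps the rotations of different machines differ by about $(h\eta^3)^{1/2}$. Averaging then shrinks the factor by about $h\eta^3$, and (7) measures the square of this error.

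**Remark 2.** Unlike (2), the bound (7) involves the event $\mathcal G_T$ and condition (6). The proof in [1] applies a local inequality to all iterates without showing that they remain local. It also treats $D^2(\cdot,U^\star)$ as convex, which fails between $U^\star$ and $-U^\star$. We use no result of [1]. Up to logarithms, (6) allows $h$ of order $\eta^{-2}$ for $k=2$ and $\eta^{-3}$ for $k=1$, whereas the error in (2) is of constant order already at $h\asymp\eta^{-1/2}$. When $\|\nabla f(X^\star)\|_{\rm op}\lesssim L\sigma_1(X^\star)$, our initialization radius has the same order as that of the deterministic method in [2].

*Proof of Theorem 2.* Replace $U$ by $U/\sqrt\lambda$, $f$ by $f/(\mu\lambda^2)$, and $\eta$ by $\eta\alpha$. Then $\lambda=\mu=\alpha=1$, $\nu=\eta B^2$, and $\|U^\star\|_{\rm op}^2\le L\|U^\star\|_{\rm op}^2\le K$. We choose $c_0$ small and then $c$ small. Implied constants depend on neither.

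We use four auxiliary lemmas. They treat one step, the coordinate $\Delta$, the coordinate $R$, and the averaging.

Let $\mathbb B=\{\Delta\in\mathcal H:\|\Delta\|\le\rho\}$. For $\Delta\in\mathbb B$, write $Z=\nabla g(U^\star+\Delta)$ and $\xi^j=\xi^j(U^\star+\Delta)$. The index $j=0$ denotes the noiseless step, with $\xi^0=0$, and expectations are over $j\ge1$. For $F\in\{q,\Gamma\}$ put

$$F^j(\Delta)=F(\Delta,\eta Z+\eta\xi^j),\qquad \Phi^j(\Delta)=\Delta-\eta Z-\eta\xi^j+\Gamma^j(\Delta),\qquad Q^j=I+q^j .$$

Since $\nabla g^j(UR)=\nabla g^j(U)R$, Lemma 1 shows that a local step maps $(\Delta,R)$ to $(\Phi^j(\Delta),Q^j(\Delta)R)$.

**Lemma 3.** *Let $\Delta,\Delta'\in\mathbb B$, $a=\|\Delta\|+\|\Delta'\|$, $u=\|\Delta-\Delta'\|$, and $F\in\{q,\Gamma\}$.*

1. *$\Phi^0(0)=0$, the map $\Phi^0$ is $(1-0.6\eta)$-Lipschitz, and $\Phi^0-\mathrm{id}$ is $C\eta K$-Lipschitz. Also $\|F^0(\Delta)-F^0(\Delta')\|\lesssim\eta Kau$. Under Assumption 3(a), the derivative of $\Phi^0$ is $C\eta\beta$-Lipschitz.*
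2. *$\|F^j(\Delta)-F^0(\Delta)\|\lesssim\eta\|\xi^j\|\|\Delta\|$ and $\|\mathbb EF^j(\Delta)-F^0(\Delta)\|\lesssim\eta\nu\|\Delta\|$.*
3. *Under Assumption 3(b) with $\eta\Lambda^2\le c$,*

$$\|F^j(\Delta)-F^j(\Delta')\|_4\lesssim\sqrt\eta\,(\sqrt\nu+Ka)u,\qquad\|\mathbb E[F^j(\Delta)-F^j(\Delta')]\|\lesssim\eta(\nu+Ka)u.$$

*Proof.* Because $F$ vanishes when either argument does, Lemma 1 gives

$$\|F\|\lesssim\|\Delta\|\|Y\|,\qquad\|\partial_\Delta F\|+\|\partial^2_\Delta F\|\lesssim\|Y\|,\qquad\|\partial_YF\|+\|\partial_Y^2F\|\lesssim\|\Delta\|. \tag{8}$$

Let $V=U^\star+\Delta$, $X=VV^\dagger$, $S=\nabla f(X)$ and $W=\Delta-\Delta'$. Primes refer to $\Delta'$, and bars denote midpoints. Then

$$X-X'=\bar VW^\dagger+W\bar V^\dagger,\qquad Z-Z'=(S-S')\bar V+\bar SW .$$

Assumption 1 shows that $Z$ is $CK$-Lipschitz and vanishes at $0$. Since $U^{\star\dagger}W$ is Hermitian,

$$\|U^\star W^\dagger+WU^{\star\dagger}\|^2=2\|U^\star W^\dagger\|^2+2\|U^{\star\dagger}W\|^2\ge2u^2 .$$

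Moreover $L\|X-X^\star\|\le3K\rho=3c_0$, and likewise for $X'$. Therefore

$$\langle Z-Z',W\rangle=\tfrac12\langle S-S',X-X'\rangle+\langle\bar SW,W\rangle\ge\big[\tfrac12(\sqrt2-2\rho)^2-\tfrac14-3c_0\big]u^2\ge0.7u^2 .$$

Let $P_{\mathcal H}$ be the orthogonal projection onto $\mathcal H$. The map $P_{\mathcal H}Z$ is the gradient of $g(U^\star+\cdot)$ on $\mathcal H$. Its derivative exists almost everywhere and is symmetric, with spectrum in $[0.7,CK]$. Hence $\Delta-\eta P_{\mathcal H}Z$ is $(1-0.7\eta)$-Lipschitz.

The bound on $F^0$ follows from (8), and it makes $\Gamma^0$ Lipschitz with constant $Cc_0\eta$. Since $\Phi^0=P_{\mathcal H}\Phi^0$, this proves the Lipschitz claims for $\Phi^0$. The chain rule and (8) bound the Lipschitz constant of its derivative by $C\eta(\beta+K)\lesssim\eta\beta$.

Part 2 follows from (8) and Taylor's formula,

$$\mathbb EF^j-F^0=\eta^2\,\mathbb E\int_0^1(1-s)\,\partial_Y^2F(\Delta,\eta Z+s\eta\xi^j)[\xi^j,\xi^j]\,ds. \tag{9}$$

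For part 3, (8) bounds the $L^4$ norm by $C\eta(B+Ka+\Lambda a)u$, which gives the first estimate. Between $\Delta$ and $\Delta'$, the right side of (9) changes by at most

$$C\eta^2B^2(1+\eta K+\eta\Lambda)u+C\eta^2aB\Lambda u\lesssim\eta(\nu+a)u .$$

Adding the bound on $F^0$ gives the second estimate. ∎

Now fix a round of $n\le h$ steps. Since $\mathcal E$ increases with $h$, we may redefine $\theta=\min\{1,n\eta\}$ and $H=\max\{1,n\eta\}$ for this round. Put $\gamma=1-\eta/2$ and $w=\sqrt{p\theta\nu}$. We will repeatedly use

$$n\eta=\theta H,\qquad\sum_{t<n}\eta\gamma^t\le2\theta,\qquad\eta B\le\sqrt{\theta\nu},\qquad w\le1\ \text{ for }p\le2\bar p .$$

By rotation invariance, we may start the round at $(\Delta_0,I)$, where $\Delta_0\in\mathbb B$ is fixed. Write $D=\|\Delta_0\|$. Let $\Pi$ be the projection onto $\mathbb B$, and define the *truncated chain*

$$\tilde\Delta_{t+1}=\Phi^{j_t}(\Delta_t),\qquad\Delta_{t+1}=\Pi\tilde\Delta_{t+1},\qquad R_{t+1}=Q^{j_t}(\Delta_t)R_t .$$

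Each machine has an independent copy. Let $\mathcal A$ be the event that $\Pi$ moves no point in any copy. This is exactly the event that all local iterates of the round stay within distance $\rho$, and on $\mathcal A$ the copies agree with the algorithm. Denote the noiseless chain by $(y_t,R^0_t)$. By Lemma 3, $\|y_t\|\le\gamma^tD$. Set $\sigma_2=\sigma$, and $\sigma_p=B$ for $p>2$.

**Lemma 4.** *For all $p\ge2$ and $1\le t\le n$,*

$$\|\Delta_t-y_t\|_p\le\|\tilde\Delta_t-y_t\|_p\lesssim w. \tag{10}$$

*Let $\omega=Kw$, or $\omega=\beta w^2$ under Assumption 3(a). For $2\le p\le\bar p$, we can write $\frac1M\sum_i\Delta^i_n=y_n+\bar m+\bar e$, where*

$$\|y_n+\bar m\|_p^2\le\gamma^{2n}D^2+Cp\theta\eta\sigma_p^2/M,\qquad\|\bar e\,\mathbf 1_{\mathcal A}\|_p\lesssim\theta(\nu D+\omega+\nu^2). \tag{11}$$

*Proof.* By Lemma 3(2), $\tilde\Delta_{t+1}=\Phi^0(\Delta_t)+r_t+\zeta_t$. Here $r_t$ is determined by $\Delta_t$ and satisfies $\|r_t\|\lesssim\eta\nu\|\Delta_t\|$. The term $\zeta_t$ is a martingale difference with $\|\zeta_t\|_p\lesssim\eta\sigma_p$. Since $\Pi$ is non-expansive and fixes $y_t$, inequality (4) shows that $v_t=\|\tilde\Delta_t-y_t\|_p$ satisfies

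$$v_{t+1}^2\le(\gamma v_t+C\eta\nu)^2+Cp\eta\nu\le\gamma v_t^2+Cp\eta\nu,\qquad v_0=0 .$$

This proves (10).

Let $A_t$ be the derivative of $\Phi^0$ at $y_t$ under Assumption 3(a), and let $A_t=\gamma I$ otherwise. In both cases $A_t$ is deterministic and has operator norm at most $\gamma$. Define $m_0=0$, $m_{t+1}=A_tm_t+\zeta_t$, and $e_t=\Delta_t-y_t-m_t$. Let $\bar m$ and $\bar e$ be the averages of $m_n$ and $e_n$ over the machines. Applying (4) to the $Mn$ martingale differences in $\bar m$ gives the first bound in (11).

On $\mathcal A$,

$$e_{t+1}=A_te_t+r_t+\big[\Phi^0(\Delta_t)-\Phi^0(y_t)-A_t(\Delta_t-y_t)\big].$$

By Lemma 3(1) and (10), the bracket has $L^p$ norm at most $C\eta\omega$. Also $\|r_t\|_p\lesssim\eta\nu(D+w)$, and $\nu w\le\nu^2+w^2\le\nu^2+\omega$. Summation gives the second bound. ∎

The rotation can have a systematic drift, which is much larger than its fluctuation in a long round. The drift is common to all machines and does not harm the average. To obtain $k=1$, we therefore compare $R_n$ with its own mean.

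**Lemma 5.** *Let $k=2$, or let $k=1$ under the conditions in Theorem 2. There is a deterministic matrix $A$ such that, for $2\le p\le2\bar p$,*

$$\|R_n-A\|_p\lesssim Kw\,(D+wH^{k/2}). \tag{12}$$

*Proof.* For two unitary sequences $R_{t+1}=Q_tR_t$ and $R'_{t+1}=Q'_tR'_t$ starting at $I$, telescoping $R_t'^\dagger R_t$ gives

$$\|R_s-R'_s\|=\Big\|\sum_{t<s}R_t'^\dagger Q_t'^\dagger(Q_t-Q'_t)R_t\Big\|. \tag{13}$$

*The case $k=2$.* Take $R'_t=R^0_t$ and $A=R^0_n$. By Lemma 3, the conditional mean of the $t$-th summand has norm at most

$$C\eta K\big(\|y_t\|+\|\Delta_t-y_t\|\big)\|\Delta_t-y_t\|+C\eta\nu\|\Delta_t\| .$$

The summand differs from this mean by at most $C\eta B\|\Delta_t\|$. By (4) and (10),

$$\|R_n-A\|_p\lesssim(Kw+\nu)\,\theta\,(D+Hw)+w\sqrt{D^2+Hw^2}\lesssim Kw(D+Hw).$$

*The case $k=1$.* We first bound the effect of the starting point on the mean rotation. Run two truncated chains from arbitrary $\Delta,\Delta'\in\mathbb B$ with the same samples. Put $a_t=\|\Delta_t\|+\|\Delta'_t\|$ and $u_t=\|\Delta_t-\Delta'_t\|$.

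By Lemma 3, the conditional mean of $\Phi^j(\Delta_t)-\Phi^j(\Delta'_t)$ has norm at most $(1-0.55\eta)u_t$. Its centered part has conditional $L^4$ norm at most $C\sqrt\eta\,(\sqrt\eta\Lambda+\sqrt\nu+c_0)u_t$. For small $c_0$ and $c$, (4) gives

$$\|u_t\|_4\le\gamma^tu_0 .$$

By (10), we also have $\|a_t\|_4\lesssim\bar a:=a_0+\sqrt{\theta\nu}$ for $t\le n$.

In (13), write $Q_t'^\dagger(Q_t-Q_t')=(q_t-q'_t)+q_t'^\dagger(q_t-q'_t)$. By (8), $\|q'_t\|\lesssim\sqrt\eta\,a_t$. Lemma 3(3) then bounds the conditional mean of the summand by $C\eta(\nu+Ka_t)u_t$, and its conditional $L^2$ norm by $C\sqrt\eta(\sqrt\nu+Ka_t)u_t$. We sum the means by the triangle inequality and the centered parts by orthogonality. Since $\|a_tu_t\|_2\le\|a_t\|_4\|u_t\|_4$, for $s\le n$ we get

$$\|R_s-R'_s\|_2\lesssim\big[\theta(\nu+K\bar a)+\sqrt\theta(\sqrt\nu+K\bar a)\big]u_0\lesssim K\bar a\,u_0 .$$

Let $\Psi_s(\Delta)$ be the mean of $R_s$ for the chain started at $(\Delta,I)$. Then $\|\Psi_s\|_{\rm op}\le1$, and we have shown that

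$$\|\Psi_s(\Delta)-\Psi_s(\Delta')\|\lesssim K\big(\|\Delta\|+\|\Delta'\|+\sqrt{\theta\nu}\big)\|\Delta-\Delta'\|. \tag{14}$$

Return to the original chain. The Doob martingale of $R_n$ is $\Psi_{n-t}(\Delta_t)R_t$. Changing $j_t$ moves $\Delta_{t+1}$ by at most $C\eta B$ and $R_{t+1}$ by at most $C\eta B\|\Delta_t\|$. Also $\|\Delta_{t+1}\|\le\|\Delta_t\|+C\eta B$. By (14), the martingale increment has norm at most $CK\eta B(\|\Delta_t\|+\sqrt{\theta\nu})$. With $A=\mathbb ER_n$, (4) and (10) give

$$\|R_n-A\|_p^2\lesssim pK^2\eta\nu\sum_{t<n}(\gamma^{2t}D^2+w^2)\lesssim K^2w^2(D^2+Hw^2).\qquad∎$$

The last lemma takes the place of convexity of $D^2$.

**Lemma 6.** *Let $U^i=(U^\star+\Delta^i)R^i$ with $R^i\in\mathcal O$. For any $y\in\mathbb B$ and any matrix $A$, put $s^2=\frac1M\sum_i\|R^i-A\|^2$ and $v^2=\frac1M\sum_i\|\Delta^i-y\|^2$. Then*

$$D\Big(\frac1M\sum_iU^i,\,U^\star\Big)\le\Big\|\frac1M\sum_i\Delta^i\Big\|+C\sqrt K\,s^2+Csv .$$

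*Proof.* Bars denote averages over $i$. Let $\hat R\in\mathcal O$ be a polar factor of $\bar R$, and set $E^i=R^i\hat R^\dagger-I$. Since $\hat R$ minimizes $\sum_i\|R^i-R\|^2$ over $\mathcal O$,

$$\frac1M\sum_i\|E^i\|^2\le\frac1{M^2}\sum_{i,l}\|R^i-R^l\|^2\le2s^2 .$$

The matrix $\bar E$ is Hermitian, and unitarity gives $E^i+E^{i\dagger}=-E^{i\dagger}E^i$. Hence $\|\bar E\|\le s^2$. The claim follows from the identity

$$\bar U\hat R^\dagger-U^\star=\bar\Delta+(U^\star+y)\bar E+\frac1M\sum_i(\Delta^i-y)E^i.\qquad∎$$

We now complete the proof of Theorem 2. Fix $2\le p\le\bar p$, and apply Lemma 6 at the end of the round with $y=y_n$. Lemmas 4 and 5 give

$$\|v\mathbf 1_{\mathcal A}\|_{2p}\lesssim w,\qquad\|s\mathbf 1_{\mathcal A}\|_{2p}\lesssim Kw(D+wH^{k/2}). \tag{15}$$

For the aligned variant, write $U^iO_i=(U^\star+\Delta^1-Y^i)R^1$. Optimality of $O_i$ makes $(U^\star+\Delta^1)^\dagger Y^i$ Hermitian and gives $\|Y^i\|\le\|\Delta^i-\Delta^1\|$. By Lemma 1, the rotation coordinate of $U^iO_i$ is within $C\|\Delta^1\|\|\Delta^i-\Delta^1\|$ of $R^1$. Its other coordinate is still $\Delta^i$. Taking $A=R^1$ and using (10), we obtain (15) with $k=0$.

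Let $D_+$ be the distance of the new average from $U^\star$. On $\mathcal A$ we have $D_+\le\|y_n+\bar m\|+\chi$, where $\chi=\|\bar e\|+C\sqrt Ks^2+Csv$. By (11) and (15),

$$\begin{aligned}\|\chi\mathbf 1_{\mathcal A}\|_p&\lesssim\theta(\nu D+\omega+\nu^2)+K^{5/2}w^2(D^2+w^2H^k)+Kw^2(D+wH^{k/2})\\&\lesssim\theta\big(K^{3/2}p\nu D+\omega+K^{5/2}p^2\nu^2H^k\big).\end{aligned} \tag{16}$$

The second line uses $KD\le1$, $Kw^2\le\omega$, and $w^3H^{k/2}\le\theta(w^2+p^2\nu^2H^k)$.

The last two terms in the final parentheses are at most $Cp^2\sqrt{\mathcal E}$. If $n\eta\ge1$, the first term is at most $Kw^2\le\omega$. If $n\eta<1$, it is at most $cD$. Apply $(x+x')^2\le(1+\theta/4)x^2+(1+4/\theta)x'^2$ to (11) and (16). The coefficient of $D^2$ is at most

$$e^{-3n\eta/4}+Cc^2n\eta\,\mathbf 1_{\{n\eta<1\}}\le e^{-n\eta/2}.$$

We arrive at the one-round bound

$$\|D_+\mathbf 1_{\mathcal A}\|_p^2\le e^{-n\eta/2}D^2+C\theta\big(p\eta\sigma_p^2/M+p^4\mathcal E\big). \tag{17}$$

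Apply (17) conditionally in each round, and use Minkowski's inequality in $L^{p/2}$. Since $\theta\le3(1-e^{-n\eta/2})$, the resulting sum telescopes. Writing $\mathcal A_l$ for the event $\mathcal A$ of round $l$, we get

$$\big\|D(\hat U_{t_l},U^\star)\mathbf 1_{\mathcal G_{t_{l-1}}\cap\mathcal A_l}\big\|_p^2\le e^{-\eta t_l/2}D^2(U_0,U^\star)+C\big(p\eta\sigma_p^2/M+p^4\mathcal E\big). \tag{18}$$

The case $p=2$ gives (7).

For $p=\bar p$, condition (6) makes the right side of (18) at most $\rho^2/(4e^2)$. By Markov's inequality, the first violation of $\mathcal G_T$ occurs at a given server average with probability at most $e^{-\bar p}$. In a round that starts within distance $\rho/2$, a local violation requires $\|\tilde\Delta_t-y_t\|>\rho/2$. By (10) and (6), this has probability at most $e^{-\bar p}$ for each machine and step. Hence $\mathbb P(\mathcal G_T^c)\le2MTe^{-\bar p}\le\delta$. This proves Theorem 2. ∎

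We next tune the step size to the horizon. Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to reach a value at most $1$.

**Theorem 7 (Sub-linear convergence with few rounds).** *Let Assumptions 1–3 hold, and let $D(U_0,U^\star)\le\rho/8$. There is a constant $C'$, depending only on $K$, $\beta$, $\Lambda/\alpha$ and $B^2/(\alpha^2\lambda)$, such that the following holds whenever $T\ge C'\bar p^{\,7}$.*

1. *With one round and $\eta=4\log T/(\alpha T)$, Algorithm 1 satisfies*

$$\mathbb E\big[D^2(\hat U_T,U^\star)\mathbf 1_{\mathcal G_T}\big]\le\frac{C\sigma^2\log T}{\alpha^2MT}+\frac{C'\lambda\log^2T}{T^2}.$$

2. *With $\log^*T$ suitably chosen rounds and a constant step size in each, it satisfies*

$$\mathbb E\big[D^2(\hat U_T,U^\star)\mathbf 1_{\mathcal G_T}\big]\le\frac{C\sigma^2}{\alpha^2MT}+\frac{C'\lambda}{T^2}.$$

*In both cases $\mathbb P(\mathcal G_T)\ge1-\delta$.*

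*Proof.* Part 1 is Theorem 2 with $h=T$, $k=1$ and $\mathcal B=\beta^2\nu^2$.

For part 2, normalize as before. Let $b_0=0$ and $b_l=\min\{e^{b_{l-1}},\log T\}$. The first index with $b_J=\log T$ is $J=\log^*T$. Number the rounds backwards in time. Round $l<J$ has $n_l=\lfloor T/2^l\rfloor$ steps, and round $J$ has the remaining $n_J$ steps. Use the step size $\eta_l=24b_l/n_l$ in round $l$.

Then $\eta_l\lesssim b_l2^l/T$ and $\mathcal E_l=O(b_l^616^l/T^2)$, with a constant that depends only on the listed parameters. Since $b_l\le\log T$ and $2^J\lesssim\log T$, condition (6) holds in every round when $C'$ is large, and so does $\eta_l\Lambda^2\le c$. The probability estimate above applies with the maximum over rounds in (18).

Unrolling (17) with $p=2$ bounds the error by

$$T^{-12}D^2(U_0,U^\star)+\Big(\frac{C\sigma^2}{MT}+\frac{C'}{T^2}\Big)\sum_{l=1}^Je^{-12b_{l-1}}\,b_l^6\,16^l .$$

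Since $b_l^6\le e^{6b_{l-1}}$ and $b_{l-1}\ge l-1$, the sum is at most an absolute constant. ∎

## V. A Matching Lower Bound

Consider one qubit in the state $U^\star=(1,0)^\top\in\mathbb C^2$. A sample consists of one shot of each Pauli observable. The $Z$ outcome is always $1$, and the other outcomes $y_X,y_Y$ are independent uniform signs. Including the identity observable, the least-squares loss is

$$f^j(X)=\frac12\left\|X-\begin{pmatrix}1&\bar\varepsilon\\ \varepsilon&0\end{pmatrix}\right\|^2,\qquad\varepsilon=\frac{y_X+\mathrm i\,y_Y}2 .$$

Assumptions 1–3 hold with $\mu=L=\lambda=K=1$ and absolute constants $\sigma,B,\beta,\Lambda$.

**Theorem 8 (Sharpness).** *There is an absolute constant $c_2>0$ with the following property. Run Algorithm 1 on this instance from $U_0=U^\star$, with $M\ge2$ machines, step size $\eta\in(0,1)$, and rounds of exactly $h\ge2$ steps. Suppose that $T\ge1/\eta$ and $(\eta+\eta^6h^2)\log^4(MT/\eta)\le c_2$. Then $\mathbb P(\mathcal G_T)\ge1-\eta^4$, and*

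$$\mathbb E\big[D^2(\hat U_T,U^\star)\mathbf 1_{\mathcal G_T}\big]\asymp\mathcal F:=\frac\eta M+\eta^2\min\{1,\eta h\}^2+\eta^6h^2 .$$

*Proof.* Theorem 2 with $\delta=\eta^4$ gives the probability estimate and the upper bound. Put $\theta=\min\{1,\eta h\}\ge\eta$. By (18) and (10) with $p=4$,

$$\|D(U^i_t,U^\star)\mathbf 1_{\mathcal G_t}\|_4^2\lesssim\mathcal F+\eta\theta. \tag{19}$$

Write $U=(a,b)^\top$, $N=|a|^2+|b|^2$ and $x=|a|-1$. Then $D^2(U,U^\star)=x^2+|b|^2$, and a local step is

$$a^+=(1+\eta-\eta N)a+\eta\bar\varepsilon b,\qquad b^+=(1-\eta N)b+\eta\varepsilon a. \tag{20}$$

For a quantity $Y_t$ observed at time $t$, write $[Y_t]=\mathbb E(Y_t\mathbf 1_{\mathcal G_t})$. On $\mathcal G_t$, the iterates at time $t+1$ are bounded by an absolute constant. Replacing $\mathbf 1_{\mathcal G_t}$ by $\mathbf 1_{\mathcal G_{t+1}}$ therefore changes each expectation below by $O(\eta^4)$.

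*The bias term.* On $\mathcal G_t$, (20) gives $\mathbb E_\varepsilon|b^+|^2\ge(1-3\eta)|b|^2+\eta^2/3$. Iterating from the last synchronization yields, for every machine,

$$\big[|b_t|^2\big]\gtrsim\eta\min\{1,\ \eta\,(t\bmod h)\}. \tag{21}$$

Let $A=(1+\eta-\eta N)|a|\ge1/2$. Jensen's inequality gives $\mathbb E_\varepsilon|a^+|\le A+\eta^2|b|^2$. Expanding,

$$A-1=(1-2\eta)x-\eta(3+x)x^2-\eta(1+x)|b|^2 .$$

Thus $\mathbb E_\varepsilon x^+\le(1-2\eta)x-\eta|b|^2/2$.

A synchronization at time $t$ lowers $\bar x_t=\frac1M\sum_ix^i_t$ further, by

$$\ell_t=\frac1M\sum_i|a^i|-\Big|\frac1M\sum_ia^i\Big|\ge0,$$

where the $a^i$ are the values before averaging. Since $\bar x_0=0$,

$$-[\bar x_T]\ge\frac\eta2\sum_{t<T}(1-2\eta)^{T-1-t}\big[|b_t|^2\big]+[\ell_T]-C\eta^3 .$$

As $T$ is a multiple of $h$, at least half of the last $\lfloor1/\eta\rfloor$ indices satisfy $t\bmod h\ge h/4$. By (21),

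$$-[\bar x_T]\gtrsim\eta\theta+[\ell_T]. \tag{22}$$

*The rotation term.* If $h\le\eta^{-2}$, then $h\eta^3\le\eta\theta$, and (22) already covers this term. Assume that $h>\eta^{-2}$.

A step changes the phase of $a$ by $\arg(1+z)$, where

$$z=\frac{\eta\bar\varepsilon b}{(1+\eta-\eta N)a},\qquad |z|\asymp\eta|b| .$$

We have $\arg(1+z)=\kappa+O(\eta^3)$ with $\kappa=\operatorname{Im}(z-z^2/2)$. Given the past, the law of $z$ is invariant under multiplication by $\mathrm i$. So $\kappa$ has conditional mean zero and conditional variance at least $|z|^2/2$.

For machines 1 and 2, define the martingale sum

$$\psi=\sum_{t=T-h}^{T-1}\mathbf 1_{\mathcal G_t}(\kappa^1_t-\kappa^2_t).$$

By (21), $\mathbb E\psi^2\gtrsim h\eta^3$. By (4) and (10),

$$\|\psi\|_4^2\lesssim\eta^2\sum_{s<h}(\gamma^{2s}+\eta)\lesssim\eta+h\eta^3\lesssim h\eta^3 .$$

Since $h\eta^3\le\sqrt{c_2}$ is small,

$$\mathbb E\sin^2(\psi/2)\ge\tfrac14\mathbb E\psi^2-\tfrac1{48}\mathbb E\psi^4\gtrsim h\eta^3 .$$

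Let $\varphi_{il}$ be the phase difference of $a^i$ and $a^l$ just before the last averaging. On $\mathcal G_T$ we have $\varphi_{12}=\psi+O(h\eta^3)$. Therefore

$$\|\sin(\varphi_{12}/2)\mathbf 1_{\mathcal G_T}\|_2\ge\|\sin(\psi/2)\|_2-Ch\eta^3-\eta^2\gtrsim\sqrt{h\eta^3}.$$

Now use the identity

$$\Big(\frac1M\sum_i|a^i|\Big)^2-\Big|\frac1M\sum_ia^i\Big|^2=\frac2{M^2}\sum_{i,l}|a^i||a^l|\sin^2(\varphi_{il}/2).$$

By symmetry between the machines and $M\ge2$, it gives $[\ell_T]\gtrsim h\eta^3$. Put $\mathcal D=\|D(\hat U_T,U^\star)\mathbf 1_{\mathcal G_T}\|_2$. For every $h$ allowed in the theorem, (22) now gives

$$\mathcal D\ge-[\bar x_T]\gtrsim\eta\theta+h\eta^3. \tag{23}$$

*The variance term.* Averaging does not change $\hat b_t=\frac1M\sum_ib^i_t$. By (20), on $\mathcal G_T$,

$$\hat b_T=\frac\eta M\sum_{t<T}\sum_i(1-\eta)^{T-1-t}\,\mathbf 1_{\mathcal G_t}\big(\varepsilon^i_ta^i_t-(N^i_t-1)b^i_t\big).$$

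The terms containing $\varepsilon^i_t$ form a martingale sum. It is bounded by $C$, and its variance is $\gtrsim\eta/M$ because $T\ge1/\eta$. Since $|(N-1)b|\lesssim D^2(U,U^\star)$, (19) bounds the $L^2$ norm of the remaining sum by $C(\mathcal F+\eta\theta)$. Hence

$$\sqrt{\eta/M}\lesssim\mathcal D+\eta^2+\eta\theta+\mathcal F .$$

Together with (23), this gives $\sqrt{\mathcal F}\lesssim\mathcal D+\mathcal F$. For small $c_2$ the last term is absorbed, so $\mathcal D^2\gtrsim\mathcal F$. ∎

**Remark 3.** In the range of Theorem 8 with $M\le1/\eta$, the error is $O(\eta/M)$ if and only if $h=O(\eta^{-5/2}M^{-1/2})$. The lower bound also holds over the reals with $d=4$ and $r=2$. Replacing each complex entry by its $2\times2$ real representation preserves the iteration and doubles $D^2$.

## VI. Conclusion and Future Work

For smooth losses, the worst-case local error of Local SFGD has order $\eta/M+\eta^2\min\{1,\eta h\}^2+\eta^6h^2$, and single-qubit tomography attains it. The method therefore tolerates far longer rounds than (2) suggests, and $\log^*T$ rounds suffice for a linear speedup. Our sharpness result concerns $\eta$, $h$ and $M$ under Assumption 3. It remains open to find the best dependence on $K$, to decide whether the bound without Assumption 3 is sharp, and to treat heterogeneous data, where the mean rotations of the machines need not agree.
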